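# IDLE PARTICLES IN THE HIGH-DIMENSIONAL SELF-ORGANIZING CLUSTER PROCESS

Claude

*Autonomous unpublished manuscript*

> Consider the self-organizing cluster process with $l$ particles, uniform random points in a cube and a fixed shrinking parameter $0<\alpha<1$. We determine the equilibrium volumes of the Voronoi cells on a logarithmic scale, in the limit where first the dimension and then $l$ tend to infinity. Put $\gamma=1-\alpha^2/5$. Almost all of the cube is occupied by only $l^{\gamma+o(1)}$ cells, each of relative volume $l^{-\gamma+o(1)}$. All but a vanishing fraction of the cells have relative volume at most $l^{-1/\gamma+o(1)}$. We also count the cells at every intermediate scale. Thus, in this limit, the process leaves nearly all of its particles idle, although it has forgotten its initial state and its environment is uniform.

**1. Introduction.** The self-organizing cluster process moves a finite set of particles so that they come to represent a probability distribution. It is Kohonen's algorithm [8] without neighbors, and it is also known as competitive learning, or online $k$-means, with constant gain.

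DEFINITION 1. Fix a cube in $\mathbf R^\nu$ with $\nu\ge2$, a number $l$ of particles and a parameter $0<\alpha<1$. At each step draw an independent uniform point $\omega$ from the cube. The particle $x$ nearest to $\omega$ is *hit* and moves to $(1-\alpha)x+\alpha\omega$. The *cell* of a particle is the set of points to which it is nearest. We write $p_i$ for the relative volume of the $i$th cell, which is the probability that particle $i$ is hit next.

Burton and Faris [3] proved that two copies of this process with the same random points approach each other exponentially fast. They also proved that there is a unique invariant probability measure ([3], Theorem 3 and Corollary 2), which we call the equilibrium. We ask what the process has learned when it gets there. In particular, how many of its particles are in use?

Since the environment is uniform, one might expect cells of volume about $1/l$. We show that in high dimension the number of particles in use is instead
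$$l^{\,1-\alpha^2/5+o(1)}.$$
Here $\alpha$ is any fixed number in $(0,1)$, and the dimension tends to infinity before $l$ does. We do not estimate how large the dimension must be for a given $l$.

Idle particles have long been a practical concern in competitive learning [5]. In recent work on vector quantization the phenomenon is called codebook collapse, and it is often attributed to initialization or to a changing input distribution ([9], [11]). Neither cause is present here. The rigorous theory of the process, surveyed in [4], includes the results of Bouton and Pagès [2] on uniform ergodicity, on absolute continuity of the invariant measure and on the limit $\alpha\to0$. These concern fixed $l$ and $\nu$. A different high-dimensional failure, that of Lloyd's batch algorithm on a finite sample, is proved in [10].

The closest precedent is the work of Newman, Rinott and Tversky ([12], [13]) on *independent* points. They found that fluctuations of the norms make the cells very unequal in high dimension, an effect now called hubness [14]. Our Gaussian reduction follows their idea. In the cluster process the norms are produced by the dynamics, and a particle with a large norm keeps it for a long time. This resembles Bouchaud's trap model [1], except that the depths and the escape rates depend on the other particles. The main difficulty is to show that this feedback cannot sustain oscillations. Even very rare ones could empty the traps and change the exponent.

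Lemmas 1 and 2 lead to Theorem 1, which reduces the problem to a Markov chain for the norms. Lemmas 3 and 4 give the elementary properties of this chain. Lemmas 5 through 8 give rough bounds on its winning score. Lemma 9 compares the numbers of particles at two nearby heights. Lemmas 10 and 11 use this comparison to pass from short time scales to long ones, and Theorem 2 concludes that the score does not oscillate. The main result, Theorem 3, follows.

**2. The norms as a Markov chain.** Throughout the paper
$$a=1-\alpha,\qquad \beta=\alpha^2/5,\qquad \gamma=1-\beta,\qquad b^2=\beta(1-a^2).$$
Note that $b^2\le\alpha/5$ and $b^2\le\alpha^2$. The letters $c,C$ denote positive constants independent of $l$ and $\nu$.

Take the cube to be $[-\sqrt3,\sqrt3]^\nu$. A coordinate of $\omega$ then has variance 1, and its square has variance $4/5$. Label the particles at random, so that the labeled process is also stationary. Put $\rho_0^2=\alpha\nu/(2-\alpha)$. For a particle with norm $\rho=|x|$ put
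$$Q=\rho^2-\rho_0^2,\qquad q=\frac{Q}{2\max(\rho,\rho_0)}.$$
The particle that is hit maximizes $2\omega\cdot x-Q$. If primes denote values after a hit, then
$$Q'=a^2Q+\zeta,\qquad \zeta=2a\alpha\,\omega\cdot x+\alpha^2(|\omega|^2-\nu).\tag{1}$$

LEMMA 1. *There are $\theta,C>0$ such that, with $V(q)=\exp(\frac34q_+^2)+\exp(\theta q_-^2)$, the equilibrium in every sufficiently large dimension satisfies*
$$\mathbf E\sum_ip_iV(q_i)\le Cl,\qquad \mathbf E\,p_i|x_i\cdot x_j|\le2\sqrt{3\nu}\quad(i\ne j).\tag{2}$$

PROOF. Fix $x$, and let $\omega$ be uniform on the whole cube. A coordinate of $\omega$ is sub-Gaussian with parameter 1. By Hoeffding's lemma its centered square is sub-Gaussian with parameter $3/2$. Since $a+\frac34\sqrt{1-a^2}\le0.8(1+a)$, the variable $\zeta$ is sub-Gaussian with parameter
$$s=2a\alpha\rho+\tfrac32\alpha^2\sqrt\nu\le1.6(1-a^2)\max(\rho,\rho_0).$$
Let $V_+$ and $V_-$ be the two terms of $V$. We claim that $\mathbf E(V_\pm(q')-\frac12V_\pm(q))_+\le C$.

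Suppose that $q'\ge1$ and $V_+(q')>\frac12V_+(q)$. Then $q<q'+1$, and so $\max(\rho,\rho_0)\le\rho'+2$. By (1), $\zeta\ge2\rho'(1-a^2)q'-4\rho'-4$. For large $\nu$ this gives $q'\le C+0.81\zeta_+/s$. The claim for $V_+$ follows because $\frac34(0.81)^2<\frac12$.

Suppose that $q'<0$ and $V_-(q')>\frac12V_-(q)$. Then $q_-\le|q'|+\theta^{-1/2}$, and (1) gives $(1-a^2)|q'|\le\theta^{-1/2}+\zeta_-/(2\rho_0)$. Since $s\le C\rho_0$, the claim for $V_-$ holds when $\theta$ is small.

The expected increment of $\sum_iV(q_i)$ is therefore at most $Cl-\frac12\mathbf E\sum_ip_iV(q_i)$. In equilibrium it is zero, which proves the first bound. A hit on particle $i$ changes $|x_i\cdot x_j|$ by at most $-\alpha|x_i\cdot x_j|+\alpha|\omega\cdot x_j|$, and the second bound follows in the same way. □

The bounds (2) are weighted by cell volumes. The following tightness lemma removes the weights.

LEMMA 2. *For fixed $l$, the equilibrium laws of $q_i$ and of $x_i\cdot x_j/\sqrt\nu$, $i\ne j$, are tight as $\nu\to\infty$.*

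PROOF. Put $U_i=V(q_i)+\sum_{j\ne i}|x_i\cdot x_j|/\sqrt\nu$. By (2) it suffices to show that $\sum p_iU_i$ is unbounded along any sequence of configurations with $\nu\to\infty$ and $\max U_i\to\infty$.

Pass to a subsequence along which $U_i\to\infty$ for $i$ in a nonempty set $I$ and the other $U_i$ are bounded. Let $j$ minimize $q_j$ over $I$. Put $q=(q_j)_+$, $R=\max(|x_j|,\rho_0)$ and $\lambda=(q+M)/R$, where $M$ is a large constant. Then $\lambda\le\frac12+o(1)$.

Tilt the law of $\omega$ by $e^{s\cdot\omega}$, choosing the vector $s$ so that the mean becomes $\lambda x_j$. A tilted coordinate has mean $\sqrt3\,\mathcal L(\sqrt3s_k)$, where $\mathcal L(z)=\coth z-1/z$. This function is concave on $[0,\infty)$, with $\mathcal L'(0)=1/3$ and $\mathcal L(1.8)>1/2$. Hence the tilted variances are at most 1, and for large $\nu$ we have $|s|\le1.2\lambda|x_j|\le1.2(q+M)$.

Under the tilted law $2\omega\cdot x_j-Q_j$ has mean at least $2MR$ and standard deviation at most $2R$. For $i\notin I$ the corresponding mean and standard deviation are $O(\rho_0)$, with a constant independent of $M$. So for large $M$ a particle of $I$ is hit with tilted probability at least $3/4$. The logarithm of the likelihood ratio has tilted mean at most $|s|^2/2$ and variance at most $|s|^2$. Chebyshev's inequality gives
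$$\sum_{i\in I}p_i\ge\tfrac12\exp\{-0.72(q+M)^2-2.4(q+M)\}.$$
On the other hand, $\min_IU_i$ tends to infinity and is at least $\exp(\frac34q^2)$. Thus $\sum p_iU_i\to\infty$. □

Put $n=\log l$.

DEFINITION 2. The state of the *reduced chain* is a vector of real *heights* $e_1,\dots,e_l$. At each step draw independent centered Gaussian variables $Z_1,\dots,Z_l,W$ of variance $1/(2n)$. Particle $i$ has *score* $Z_i-e_i$. The particle with the largest score $m$ is hit, and its height $e$ becomes
$$e'=ae+a\alpha m+bW.\tag{3}$$

THEOREM 1. *Fix $l\ge2$. Every sequence of dimensions tending to infinity has a subsequence along which the equilibrium law of $(p_1,\dots,p_l)$ converges to the law of the hitting probabilities of the reduced chain under an invariant probability measure $\pi_l$. For each $K$ there is $C_K$ such that, for large $l$, all these measures satisfy*
$$\pi_l(\max_i|e_i|>C_K)\le l^{-K}.\tag{4}$$

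PROOF. Put $e_i=Q_i/(2\rho_0\sqrt{2n})$. By Lemma 2 these variables are tight, and $q_i-\sqrt{2n}\,e_i\to0$ in probability. Consider configurations along which the quantities in Lemma 2 are bounded. By the central limit theorem, the variables $\omega\cdot x_i/\rho_0$ and $(|\omega|^2-\nu)/\sqrt{4\nu/5}$ become independent standard Gaussians. Equation (1) becomes $e_i'=a^2e_i+a\alpha Z_i+bW$, which is (3). Ties have probability zero in the limit. Hence every limit law is invariant, and the hitting probabilities converge jointly with the heights.

By Fatou's lemma,
$$\mathbf E\sum_i p_i\big(l^{\frac32(e_i)_+^2}+l^{2\theta(e_i)_-^2}\big)\le Cl .$$
The lowest particle has $p_i\ge1/l$. Markov's inequality therefore gives $\min e_i\ge-C'$ with the required probability, for a suitable $C'$. On this event a particle of height $e>0$ has $p_i\ge l^{-(e+C'+3)^2}$. Since $3/2>1$, a second use of Markov's inequality gives (4). □

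The exponent can be guessed as follows. If the winning score were a constant $L$, the successive heights of a particle would form an autoregression with density proportional to $l^{-(y-aL)^2/\beta}$. The wait at height $y$ would be about $l^{(y+L)^2}$. The product of these two quantities would count the particles near $y$, and its maximum $l^{(1+a)^2L^2/\gamma}$ would have to be $l$. The particles that are actually hit lie near $aL$, so their cells would have volume $l^{-\gamma}$. The rest of the paper justifies this guess.

**3. Hitting and waiting.** For each $l$ choose an invariant measure satisfying (4), and run the stationary reduced chain at integer times $t\le0$. Put all these chains on one probability space.

Let $D_s$ be determined by the history up to the end of step $s$, with $|D_s|\le C$. Let $\mathbf E_s$ denote conditional expectation before that step. For $0<\theta\le\frac12$, the usual exponential supermartingale [7] shows that on a given interval
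$$\Big|\sum(D_s-\mathbf E_sD_s)\Big|\le\theta\sum\mathbf E_s|D_s|+n^2/\theta,\tag{5}$$
except with probability $2e^{-n^2/C}$.

We use (5) with $\theta=\frac12$ to count steps. These are specified by bounds on heights, scores and $W$, by a particle label, or by the condition that the particle has not been hit since a given time. We also use it with $\theta=1/n$ for the increments of the functions $H$ of Section 5. Real thresholds are rounded to multiples of $1/l$.

For each $K$ there are only polynomially many such inequalities with times in $[-l^K,0]$ and parameters bounded by $K$. By (4) and the Borel–Cantelli lemma, almost surely, for every $K$ and all large $l$, they all hold and the heights during $[-l^K,0]$ are bounded independently of $l$. Fix such a realization.

To avoid repeated extraction of subsequences, we take all limits in $l$ along a fixed free ultrafilter. The *exponent* of a nonnegative sequence $A$ is
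$$[A]=\lim\frac{\log A}{\log l}.$$
By (5), a count and the sum of its conditional probabilities have the same exponent if either exponent is positive.

A *time* is a sequence $t=(t_l)$ with $-l^K\le t_l\le0$ for some $K$. An estimate valid at every time in an interval holds uniformly on it, because the worst step for each $l$ again defines a time. An estimate *near* a value allows an error in the exponent that vanishes with the size of the neighborhood. By compactness, the exponent of a sum over a bounded range is at most the supremum of such local bounds. Scores outside a large bounded range contribute an arbitrarily small power of $l$ and will be ignored.

Let $N_t(y)$ count the particles of height at most $y$, and let $N_t(U)$ count those in an interval $U$. Define the *profile* and the *level* by
$$G_t(y)=\lim_{\varepsilon\downarrow0}\,[1+N_t(y+\varepsilon)],\qquad L_t=\sup\{\sqrt{G_t(y)}-y:\ G_t(y)>0\}.$$
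The profile is nondecreasing and right continuous, and
$$f_t(y):=G_t(y)-(y+L_t)_+^2\le0.$$
Call $y$ a *point of increase* if $G_t(y')<G_t(y)$ for all $y'<y$.

Let $\phi$ and $\Phi$ be the density and distribution function of $Z_i$. Then $[\phi(z)]=-z^2$ and $[1-\Phi(z)]=-z_+^2$. The winning score has distribution function $F_t(m)=\prod_i\Phi(e_i+m)$. Two facts follow by computing the expected number of scores above a threshold.

(F1) If $m<L_t$, then $[F_t(m)]=-\infty$, even with one factor omitted.

(F2) If $m>\lambda\ge L_t$, then with probability tending to 1 all particles of height at least $-\lambda$ have scores below $m$.

Call $t$ *regular* if $\lim\min_ie_i\ge-L_t$. Define the *rate* at height $y$ and the *exposure* of a time interval $J$ by
$$R_t(y)=\int\phi(y+m)F_t(m)\,dm,\qquad E_J(y)=\sum_{s\in J}R_s(y).$$
The rate is the probability that an extra particle at height $y$ would win, so it decreases in $y$. Its exponent is finite and locally Lipschitz in $y$, since the heights are bounded.

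Particle $i$ wins with score in $dm$ with probability $\phi(e_i+m)F_t(m)\,dm/\Phi(e_i+m)$. Thus $p_i\ge R_t(e_i)$. At heights $y>-L_t$, (F1) gives
$$p_i\sim R_t(e_i),\qquad [R_t(y)]\le-(y+L_t)^2,\qquad \lim\frac{-R_t'(y)}{nR_t(y)}\ge2(y+L_t).\tag{6}$$
At a regular time both inequalities are equalities, by (F2).

Call $J$ a *$y$-window* if $[E_J(y)]\le0$. The following is the survival lemma.

LEMMA 3. *Let $J$ be a $y$-window ending at $t$ on which $y+L_s\ge c>0$. Let $U$ be an interval with $\inf U>y$. Then $N_t(U)\ge(1-o(1))M-O(n^2)$, where $M$ is either $\max_JN_s(U)$ or the number of hits in $J$ that land in $U$.*

PROOF. By (6), $E_J(\inf U)\to0$. By (5), particles in $U$ therefore receive at most $o(\max_JN_s(U))+O(n^2)$ hits. Both assertions follow. □

Low particles obey the following climbing lemma.

LEMMA 4. *Let $y<a\lambda$, where either $\lambda=0$, or $\lambda>0$ and $L_r\ge\lambda$ throughout $J=[s,t]$. Apart from $l^{-c}|J|+O(n^2)$ exceptional steps, no particle moves from above $y$ to height at most $y$. A particle that suffers no exceptional hit is hit at most $C$ times at heights at most $y$. Hence the number of hits at these heights is at most*
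$$C\big(N_s(y)+l^{-c}|J|+n^2\big).$$
*The constant $c$ depends only on $\alpha$ and a lower bound for $a\lambda-y$.*

PROOF. Call a step exceptional if $bW<-\varepsilon$. If $\lambda>0$, also call it exceptional when $m<\lambda-\varepsilon$. If $\lambda=0$, do so when $m<-\min_ie_i-\varepsilon$. These events have conditional probability at most $l^{-c}$.

At any other step (3) gives $e'\ge ae+a\alpha\lambda-2\varepsilon$ if $\lambda>0$, and $e'\ge a^2e-2\varepsilon$ if $\lambda=0$. Both right sides are increasing affine contractions. Their fixed points exceed $y$ when $\varepsilon$ is small. □

COROLLARY 1. *Suppose that $[|J|]>0$, that $\lambda>0$ and that $L_r\le\lambda$ on $J$. Outside a proportion $l^{-c}$ of the steps of $J$, we have $\min_ie_i\ge-\lambda-o(1)$.*

PROOF. Put $y=-\lambda-\varepsilon$. The profile vanishes at $y$. The case $\lambda=0$ of Lemma 4 shows that there are at most $l^{-c}|J|$ hits at heights at most $y$, with $c$ independent of $\varepsilon$. Whenever some particle lies below $y-\varepsilon$, such a hit has probability tending to 1, by (F2). Apply (5), and let $\varepsilon$ tend to zero sufficiently slowly. □

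**4. Rough bounds on the level.** The first result of this section is the floor lemma.

LEMMA 5. *If $L_t>0$, the supremum defining $L_t$ is attained at a height $y\ge aL_t$. In particular, $L_t\le\Lambda:=1/(1+a)$ at all times.*

PROOF. Suppose that $g=G_t(y)>0$, that $\lambda=\sqrt g-y>0$, and that $G_t(z)\le(z+\lambda)^2$ for all $z\ge y$. We show that $y\ge a\lambda$. This suffices: maximizing the upper semicontinuous function $\sqrt{G_t(z)}-z$ over half-lines then shows that the supremum may be restricted to $z\ge0$, where it is attained.

Assume that $y<a\lambda$, and take $c$ from Lemma 4 for heights up to $(y+a\lambda)/2$. Call $s\le t$ *close* if $[s,t]$ is a $y$-window on which the level is at least $\lambda$. Suppose that $s$ is close and $g'=G_s(y)\ge g$. Put $s'=s-\lfloor l^{g'+c/2}\rfloor$. We show that $s'$ is close and $G_{s'}(y)\ge g'+c/2$. Iteration from $s=t$ then contradicts $G\le1$.

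Choose $y_l\to y$ with $[N_s(y_l)]=g'$. We have $N_r(y_l)\ge\frac12N_s(y_l)$ throughout $[s',s]$. Otherwise the level would be at least $\lambda$ after the last failure, and Lemma 4 would allow too few entries from above $y_l$. So the level is at least $\lambda$ on $[s',s]$, and there are only $o(N_s(y_l))$ exceptional steps.

Some particle therefore stays at or below $y_l$ throughout $[s',s]$ without an exceptional hit. It is hit at most $C$ times, while its hitting probabilities sum to at least $E_{[s',s]}(y_l)$. By (5), $s'$ is close.

By Lemma 3, at every time in $[s',t]$ the number of particles near $z>y$ has exponent at most $(z+\lambda)^2$. By (6), the exposure at $z$ has exponent at most $g-(z+\lambda)^2$. For each $\varepsilon>0$, the hits above $y+\varepsilon$ thus number at most $l^{g+o(1)}$, a negligible part of $s-s'$. Lemma 4 now forces $[N_{s'}(y+\varepsilon)]\ge g'+c/2$ for all small $\varepsilon$, as required. □

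Lemma 5 shows that the level is supported by at least $l^{(1+a)^2L_t^2-o(1)}$ particles. Consequently, for $L_t>0$ and $s$ on either side of $t$,
$$L_s<L_t\ \Longrightarrow\ [\text{number of particles hit between }s\text{ and }t]\ge(1+a)^2L_t^2.\tag{7}$$

For $y\ge0$, the *past $y$-window* of $t$ is the shortest interval ending at $t$ whose exposure at $y$ is at least $n^3$. By (F2) and Corollary 1 with $\lambda=\Lambda$, it exists and its length has exponent at most $(y+\Lambda)^2$. Its exposure at $y$ has exponent zero. By (5), every particle of height at most $y$ at time $t$ reached its position during this window.

The next result is the ceiling lemma.

LEMMA 6. *Put $y^*=a\Lambda+2\beta/(1-2\beta)$. Then $y^*<1$, and $G_t(y^*)=1$ at all times. Hence $L_t\ge L_{\min}:=1-y^*>0$.*

PROOF. The inequality $y^*<1$ is equivalent to $2\beta(2+a)<1$, and the left side is at most $4/5$. It suffices to show that, for each $z>y^*$, the number of particles near $z$ has exponent below 1. We count the arrivals near $z$ in the past $(z+\varepsilon)$-window $J$, ignoring errors that vanish with $\varepsilon$.

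Consider hits at heights near $e$ with scores near $m$. Put
$$\lambda=\min(m,\Lambda),\quad k=z+\lambda,\quad v=z-a\lambda,\quad \Delta=z-e-\alpha(m-\lambda).$$
Since $R_s(z)\ge F_s(m)(1-\Phi(z+m))$ and $[|J|]\le(z+\Lambda)^2$, the sum of $F_s(m)$ over $J$ has exponent at most $k_+^2$. The probability of such a hit at step $s$ is at most $F_s(m)$. If $e+m>0$, it is also at most $2l(1-\Phi(e+m))F_s(m)$.

Now $e+m\ge k-\Delta$ and $z-ae-a\alpha m=\alpha v+a\Delta$. The sum of the conditional probabilities of these arrivals therefore has exponent at most
$$k_+^2+\min\{0,\,1-(k-\Delta)_+^2\}-(\alpha v+a\Delta)^2/b^2.\tag{8}$$
This is less than 1 if $k<1$ or $\Delta<0$. If $k\ge1$, it decreases in $\Delta$ for $\Delta\ge k-1$. So we may assume that $0\le\Delta\le k-1$.

We have $k\le v+1$, and hence $\Delta\le v$. It follows that $(\alpha v+a\Delta)^2\ge(1-a^2)v\Delta$, so (8) is at most $1+2k\Delta-v\Delta/\beta$. The choice of $y^*$ gives $v/\beta>2(v+1)\ge2k$. Thus (8) is less than 1 for $\Delta>0$, and this is immediate for $\Delta=0$. By compactness its supremum is less than 1. □

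The level is now the limit of
$$\max\big\{\sqrt{\log j/\log l}-e_{(j)}:\ j\ge l^{L_{\min}^2/2}\big\},$$
where $e_{(j)}$ is the $j$th lowest height. Inside sums over time, $L_r$ denotes this quantity. It follows that the level attains a maximum $L^+$ and a minimum $L^-$ on any interval.

A *block* is an interval whose length has exponent in $(0,L_{\min}^2)$. By (7) the level is constant on a block. By Corollary 1 all times in a block are regular, outside a proportion $l^{-c}$ of its steps. Dividing $J$ into blocks gives, for $y\ge0$,
$$\sum_{r\in J}l^{-(y+L_r)^2}\le l^{o(1)}E_J(y)+l^{-c}.\tag{9}$$

At a time with level $L$, define the *source* of a hit to be $\xi=e+\alpha(m-L)$. The new height is then $\mu+bW$, where
$$\mu=a\xi+\alpha aL.$$
By (F1) we may assume that $m\ge L-o(1)$. Then $e\le\xi+o(1)$ and $e+m\ge\xi+L-o(1)$, and we obtain a third basic fact.

(F3) The probability of a source near $\xi$ has exponent at most $f_t(\xi)$. Equality holds if $t$ is regular and $\xi$ is a point of increase. If only hits at heights at most $z$ are counted, $G_t(\xi)$ may be replaced in the upper bound by $\min\{G_t(\xi),[N_t(z)]\}$.

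The following is the retention lemma.

LEMMA 7. *If $J=[s,t]$ is a $z$-window and $z\ge aL^+$, then $G_t(z)\ge G_s(z)$.*

PROOF. Put $z'=z+\varepsilon$ and $M=\max_JN_r(z')$. We count the exits from $(-\infty,z']$.

A source $\xi\le z'+\alpha\varepsilon/2$ has $\mu<z'-\alpha\varepsilon/2$. For such a source, landing above $z'$ is less likely by a factor $l^{-c}$ than landing in $U=(z'-\alpha\varepsilon/2,\,z'-\alpha\varepsilon/4)$. By Lemma 3 there are $O(M+n^2)$ landings in $U$. Exits with larger sources have probability at most $Ml^{-c-(z'+L_r)^2}$ at step $r$.

By (5) and (9), there are $o(M)+O(n^2)$ exits in all. Thus $[1+N_t(z')]\ge[1+N_s(z')]$. Let $\varepsilon\downarrow0$. □

This yields a first bound on oscillations.

LEMMA 8. *If $z\ge0$ and the level is not constant on a $z$-window $J$, then $L^+-L^-\le z-aL^+$.*

PROOF. Choose $s,t\in J$ with $L_s=L^+$ and $L_t=L^-$.

Suppose that $t<s$. At time $t$ the profile is at most $(y+L^-)_+^2$. For $y\ge z$, (6) gives $[E_J(y)]\le(z+L^-)^2-(y+L^-)^2$. So the number of particles hit in $[t,s]$ has exponent at most $(z+L^-)^2$. Now (7) gives $(1+a)L^+\le z+L^-$.

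Suppose that $s<t$. Let $y\ge aL^+$ attain the level at time $s$. Lemma 7 at height $\max(y,z)$ gives $\max(y,z)+L^-\ge y+L^+$. Hence $z>y$, and again $z+L^-\ge(1+a)L^+$. □

In particular, if $J$ is a $z$-window and $z>aL_t$ for some $t\in J$, then
$$L^+-L^-\le z-aL^+,\qquad z-aL^+\ge\tfrac12(z-aL_t)>0.\tag{10}$$

**5. The comparison lemma.** The waiting times range over about $\log l$ dyadic scales. A loss of a constant factor at each scale would change the exponent, so we need a test function with an exact cancellation. It comes from renewal theory with infinite mean ([6], Chapter XIV). For rational $0<x<1$ put
$$h(u)=u^{1-x}e^{-u}\int_0^ue^ww^{x-1}\,dw.$$
Then
$$u(1-h)=uh'-(1-x)h.\tag{11}$$
We have $h\sim u/x$ at zero and $h=1+(1-x)/u+O(u^{-2})$ at infinity. Also $|uh'|+|u^2h''|\le Ch$.

By (11), $h$ crosses 1 only once, at a point $u_*$. Moreover $u^{x-1}(1-h)$ is the derivative of $u^{x-1}h$, so its integral is zero. It follows that for $0<x'<1$
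$$\int_0^\infty(h(u)-1)u^{x'-1}\,du\quad\text{has the sign of }x'-x.\tag{12}$$

Fix $\lambda\ge\frac34L_{\min}$ and heights $z_0=-\frac12L_{\min}<0<z_1<z_2<z_3$. Put $\tau(y)=n(y+\lambda)^2$. For $z\in[z_1,z_2]$ define
$$\chi_z(y)=\begin{cases}1,&y\le z_0,\\ h(u_*e^{\tau(z)-\tau(y)}),&z_0<y\le z_3,\\0,&y>z_3,\end{cases}\qquad H_r(z)=\sum_i\chi_z(e_i).$$
The function $\chi_z-1$ is nonnegative below $z$ and negative above $z$. The sum $H_r(z)$ is a smoothed version of $N_r(z)$. For $z\le y'\le z_3$,
$$[N_r(y')]-C(y'-z)\le[H_r(z)]\le\max_{z\le y\le z_3}\{G_r(y)-(y+\lambda)^2+(z+\lambda)^2\}.\tag{13}$$

Fix $x'\in(0,1)$ with $x'\ne x$. Given $r$ and $z$, put $\kappa=2(z+\lambda)$. A source $\xi$ has *slope* $w=2(z-\mu)/b^2$ and *weight*
$$B(\xi)=\min\{G_r(\xi),[N_r(z_3)]\}-(\xi+L_r)_+^2+\max_{z_0\le y\le z}\Big\{(y+\lambda)^2-(z+\lambda)^2-\frac{(y-\mu)_+^2}{b^2}\Big\}.$$
The last term is the exponent of $\mathbf E|\chi_z(\mu+bW)-1|$. Call $\xi$ *bad* if $(x'-x)(w-x'\kappa)\le0$. We require every bad source to satisfy one of the following conditions.

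(C1) $B(\xi)<[H_r(z)]-(z+L_r)^2$.

(C2) $B(\xi)<B(\xi')$ for some point of increase $\xi'<z_3$ that is not bad and has $G_r(\xi')\ge L_{\min}^2$.

LEMMA 9. *Let $J$ end at $t$ and satisfy $[E_J(z_2)]>0$. Suppose that, for all $r\in J$ and $z\in[z_1,z_2]$, we have $[H_r(z)]>0$ and every bad source satisfies* (C1) *or* (C2). *Put $d=(1-x)\{(z_2+\lambda)^2-(z_1+\lambda)^2\}$.*

(a) *If $x'>x$ and $\lambda>L^+$, then $[H_t(z_1)]\ge\min_J[H_r(z_2)]-d$.*

(b) *Suppose that $x'<x$ and $\lambda<L^-$. Suppose also that $G_r(z_0)<G_r(z)$ and $\sup_{y\ge z_3}f_r(y)<f_r(z)$ for the same $r$ and $z$. Then $[H_t(z_1)]\le\max_J[H_r(z_2)]-d$.*

PROOF. A hit at height $e\le z_3$ changes $H$ by $D_1+D_2$, where $D_1=1-\chi_z(e)$ and $D_2=\chi_z(e')-1$. A hit above $z_3$ changes it by $D_3=\chi_z(e')\ge0$. Positive changes are favorable in (a), and negative changes are favorable in (b). Write $\partial$ for differentiation with respect to $\tau(z)$.

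*Step 1. Departures.* At a regular time, (6) shows that $R_r(y)e^{\tau(y)}$ increases on $[z_0,z_3]$ in (a) and decreases there in (b). Put $u_i=u_*e^{\tau(z)-\tau(e_i)}$. Since $1-\chi_z$ changes sign at $z$, in (a) we obtain
$$\mathbf E_r\Big(D_1-\frac{|D_1|}n\Big)\ge\frac{R_r(z)}{u_*}\Big(\sum_{z_0<e_i\le z_3}u_i(1-h(u_i))-o(H)\Big).$$
By (11) the sum equals $\partial H-(1-x)(H-N_r(z_0))$. Therefore
$$\mathbf E_r\Big(D_1-\frac{|D_1|}n\Big)\ge\frac{R_r(z)H}{u_*}\big(\partial\log H-(1-x)-o(1)\big).\tag{14}$$
In (b) the reverse inequality holds, with the signs of both error terms changed. Here we use $N_r(z_0)=o(H)$.

At every time, regular or not, the expectation of the unfavorable part of $D_1$ has exponent at most $[H]-(z+L_r)^2$. In (a) this follows from (6), $h-1\le C/u$ and $\lambda>L_r$. In (b) it follows from (6), $h\ge c\min(u,1)$ and $\lambda<L_r$.

*Step 2. Arrivals.* Condition on the mean $\mu$ of the new height. Gaussian translates have monotone likelihood ratio, so $\mathbf E(D_2)_+/\mathbf E(D_2)_-$ increases with $w$.

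Take $w=x'\kappa$, and substitute $u=u_*e^{\tau(z)-\tau(y)}$. The density of the new height at $y$, divided by its value at $z$, is
$$(u/u_*)^{x'}\exp\{-n(b^{-2}-x')(y-z)^2\}.$$
The second factor is at most 1 and tends to 1 for fixed $u$. Also $|dy|=du/(2n(y+\lambda)u)$, and the heights above $z_3$ contribute negligibly. By dominated convergence and (12), the ratio of the two expectations has a limit above 1 in (a) and below 1 in (b).

Thus, for every source that is not bad, $\mathbf ED_2$ has the favorable sign and size at least $c\mathbf E|D_2|$.

*Step 3. Blocks.* Use blocks whose length has exponent below all the numbers $[H_r(z)]$. On such a block $[H]$ and the level are constant. So is the part of the profile that exceeds the exponent of the block length.

Suppose in (a) that $\partial\log H\ge1-x+\varepsilon$ throughout a block. Each regular step then gains $c\varepsilon R_r(z)H$ from Step 1. It also gains a fixed fraction of the contribution to $\mathbf E_r|D_2|$ from sources that are not bad. By (F3), (C1) and (C2), the total gain exceeds by a power of $l$ the contribution of the bad sources at any step of the block. The losses from $D_1$ at irregular steps are negligible, since these steps have proportion $l^{-c}$. Hence
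$$\sum\mathbf E_r(\Delta H-|\Delta H|/n)\ge c\varepsilon\sum R_r(z)H_r(z),\tag{15}$$
where the sums run over the block.

In (b) the same argument applies to $-\Delta H$ when $\partial\log H\le1-x-\varepsilon$. The term $D_3$ is then unfavorable, but it is negligible by the hypothesis on $f_r$.

*Step 4. A barrier.* In (a), regard $K_r=\log H_r-(1-x+2\varepsilon)\tau$ as a function of $\tau\in[\tau(z_1),\tau(z_2)]$. Its first two derivatives are bounded. Let $K_*$ be its minimum over $r\in J$ and $\tau\ge\tau(z_2)-1$. Put
$$\Gamma_r=K_*-1-C_1n\,E_{[r,t]}(z_2)/E_J(z_2).$$
For large $C_1$ we have $K>\Gamma+1$ at the start of $J$.

Suppose that $K_r(\tau)<\Gamma_r$ for the first time at $r$, at some value $\tau=\tau(z)$ with $z$ in our grid. Necessarily $\tau<\tau(z_2)-1$. Let $r'$ be the last earlier time with $K(\tau)\ge\Gamma+\varepsilon^3$. Between $r'$ and $r$, the value $K(\tau)$ is within $\varepsilon^3+o(1)$ of the minimum of $K$. Taylor's formula at $\tau+\varepsilon^{3/2}$ gives $\partial K\ge-\varepsilon$ for small $\varepsilon$. So (15) holds on the blocks between these times.

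Let $Y=\exp\{\Gamma+(1-x+2\varepsilon)\tau\}$ be the corresponding barrier for $H$. Its increment at step $s$ is $o(R_s(z)Y_s)$, because $[E_J(z_2)]>0$. By (5) and (15), $H-Y$ decreases over $[r',r]$ by at most $n^3$ plus the effect of an incomplete initial block. Both are $o(Y_{r'})$. But $H_{r'}-Y_{r'}\ge\varepsilon^3Y_{r'}$ and $H_r-Y_r<0$, a contradiction.

Hence $K_t(\tau(z_1))\ge K_*-1$. Take exponents and let $\varepsilon\downarrow0$ to obtain (a). For (b), apply the same argument to $K=-\log H+(1-x-2\varepsilon)\tau$. □

**6. Absence of oscillation.** A first application of the comparison lemma locates the particles that are being hit. This is the flux lemma.

LEMMA 10. *At every time, $f_t(aL_t)=0$ and $f_t$ is strictly decreasing on $[aL_t,\infty)$.*

PROOF. For $y>aL_t$, let $L^\pm(y)$ be the extremes of the level on the past $y$-window of $t$. The function $L^-(y)$ is nonincreasing and at most $L_t$. Put
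$$\sigma(y)=2(y+L^-(y))-(y-aL_t)>0.$$
We show that $G_t(y)-\int_{aL_t}^y\sigma$ is nonincreasing. Then $f_t$ is strictly decreasing on $[aL_t,\infty)$. By Lemma 5 it attains its maximum value zero on this half-line, so $f_t(aL_t)=0$.

If the assertion fails, upper semicontinuity provides $aL_t<y_1<z$ such that
$$G_t(y)\le g+\int_z^y\sigma\quad\text{for all }y\ge y_1,\qquad\text{where }g=G_t(z).\tag{16}$$
In particular, $z$ is a point of increase and $g>0$. Put $v=z-aL^+(z)$, which is positive by (10). Take a small $\Delta$ and then a much smaller $\eta$. Let $J$ be the past $(z-\eta)$-window, and put $U=(z-\eta/4,\,z+\eta/4)$.

We first bound the arrivals in $U$ during $J$. A source $\xi\le z+\eta$ has $\mu\le z+\eta-\alpha v<z-\eta$. It sends a particle to $U$ less often, by a factor $l^{-c}$, than to $(z-3\eta/4,\,z-\eta/2)$. By Lemma 3 the arrivals in the latter interval have exponent at most $g$. For larger sources, Lemma 7 and (16) give $f_r(\xi)\le g-(z+L_r)^2$. By (9) their total contribution also has exponent below $g$. Since $[N_t(U)]\ge g$, we conclude that $[N_r(U)]\ge g$ throughout $J$.

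Put $\lambda=L^+(z)+v/2$ and $\kappa=2(z+\lambda)$. By (10), $0<\kappa-\sigma(z)\le5v$. Choose $x<x'<1$ with
$$\kappa-\sigma(z)<x\kappa<x'\kappa<6v.$$
We apply Lemma 9(a) with $z_1=z-\Delta$, $z_2=z-2\eta$ and $z_3=z+\Delta$. By (6), $[E_J(z_2)]>0$. By (13), $[H_r]\ge g-C\Delta>0$ on $[z_1,z_2]$, and $[H_r(z_2)]\ge g-C\eta$.

A bad source has $w<6v$, and therefore
$$\alpha v-\Delta-a(\xi-z)<3vb^2\le3\alpha v/5.$$
Thus $\xi>z+\alpha v/5$, so $B(\xi)\le[N_r(z_3)]-(z+\alpha v/5+L_r)^2$. By (13), condition (C1) holds when $\Delta$ is small. Lemma 9 gives
$$[H_t(z_1)]\ge g-C\eta-(1-x)\kappa\Delta.$$
On the other hand, $\sigma(y)\le2(y+\lambda)$, so (13) and (16) give
$$[H_t(z_1)]\le g-\int_{z-\Delta}^z\sigma\le g-\sigma(z)\Delta+C\Delta^2.$$
These inequalities are incompatible, since $(1-x)\kappa<\sigma(z)$. □

Thus $aL_t$ is a point of increase. On $[aL_t,\infty)$ the profile is at least $L_{\min}^2$ and locally Lipschitz, with $0\le G_t'(y)\le2(y+L_t)$.

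COROLLARY 2. *If $J$ is a $z$-window and $z\ge aL^+$, then $G_r(z)$ is constant for $r\in J$.*

PROOF. By Lemma 7 it cannot decrease. Put $z'=z+\varepsilon$. By Lemma 10 the probability of a hit above $z'$ has exponent at most $[N_r(z')]-(z'+L_r)^2$. By (9), the entries into $(-\infty,z']$ therefore number $o(\max_JN_r(z'))$. So $[N_r(z')]$ cannot increase. Let $\varepsilon\downarrow0$. □

For a level $L$ put $k=(1+a)L$ and $v_*=\beta k/\gamma$. The profile suggested in Section 2 is
$$g_L(aL+v)=\begin{cases}(k+v)^2-v^2/\beta,&0\le v\le v_*,\\ k^2/\gamma,&v\ge v_*.\end{cases}$$
We measure the departure from this picture below height $z$ by
$$S(z)=\sup_t\ \operatorname*{ess\,sup}_{aL_t<y<z}|G_t'(y)-g_{L_t}'(y)|,\qquad \delta(z)=\sup_{z\text{-windows}}(L^+-L^-).$$
Both are finite. An empty supremum is zero, so $S(0)=0$.

The following slope lemma is the central estimate. Its factor $a<1$ is the contraction of the autoregression (3).

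LEMMA 11. *There is $C$ such that the following holds for every sufficiently small $\eta>0$. If $0\le z_*\le1$ and $S(z_*)=0$, then*
$$S(z_*+\eta)\le aS(z_*+\eta)+C\delta(z_*+\eta).$$

PROOF. Write $S$ and $\delta$ for the values at $z_*+\eta$. Fix $t$ and a point $\bar z\in(aL_t,z_*+\eta)$ at which $G_t$ is differentiable. Let $J$ be the past $\bar z$-window. By (10), $\bar z>aL^+$. Fix a small $\varepsilon>0$, and then let $\Delta\downarrow0$ with
$$z_1=\bar z-\Delta,\qquad z_2=\bar z-\Delta^2,\qquad z_3=\bar z+\Delta^2.$$

*Step 1. The choice of parameters.* For the two parts of Lemma 9 take
$$\begin{aligned}\text{(a)}\quad&\lambda=L^++\varepsilon,& w_*&=\min\{2(\bar z+L^-),\ 2(\bar z-aL^+)/\beta\}-aS-\varepsilon,\\ \text{(b)}\quad&\lambda=L^--\varepsilon,& w_*&=2(\bar z-aL^-)/\beta+aS+\varepsilon.\end{aligned}$$
Put $\bar\kappa=2(\bar z+\lambda)$. We claim that $G_t'(\bar z)\le\bar\kappa-w_*$ in (a) and $G_t'(\bar z)\ge\bar\kappa-w_*$ in (b). Together with $G_t'\ge0$, these bounds give
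$$|G_t'(\bar z)-g_{L_t}'(\bar z)|\le aS+C(\delta+\varepsilon),$$
with $C$ depending only on $\alpha$. This proves the lemma.

The claim is immediate from $0\le G_t'(\bar z)\le2(\bar z+L_t)$ unless $0<w_*<\bar\kappa$. In that case take $x'=w_*/\bar\kappa$, and take $x$ close to $x'$ on the appropriate side.

By Lemma 10, Corollary 2 and (13), $[H_r(z_2)]=G_t(\bar z)+O(\Delta^2)$ on $J$. Also $[H_r(z)]\ge G_r(z)>0$ on $[z_1,z_2]$, with equality in (a). The extra hypotheses in (b) follow from Lemma 10. Thus Lemma 9 gives the claim once we have checked the bad sources.

*Step 2. The bad sources.* Fix $r\in J$ and $z\in[z_1,z_2]$. Write $L=L_r$, $z=aL+v$ and $\xi=aL+v'$. We identify a source with its offset $v'$, and write $f(v')$ for $f_r(\xi)$. Then
$$w=\frac{2(v-av')}{b^2}=\frac{2v}\beta-\frac{2a(v'-av)}{b^2}.$$
For small $\Delta$, a bad source therefore satisfies
$$\begin{aligned}&v'>av+b^2S/2+c\varepsilon\quad\text{and}\quad w<2(k+v)&&\text{in (a)},\\&v'<av-b^2S/2-c\varepsilon&&\text{in (b)}.\end{aligned}\tag{17}$$
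In (b) we also have $2v/\beta<\kappa<2(k+v)$, and so $v<v_*$.

Two ranges are easily dealt with. Sources with $v'\ge v+\sqrt\Delta$ satisfy (C1), because $G_r(z_3)-G_r(z)\le C\Delta$. Sources with $v'<0$ can be bad only in (b). They have smaller weight than the point of increase $v'=0$, because $f\le0=f(0)$ and the last term of $B$ increases strictly with $\mu<z$. They thus satisfy (C2) if $v'=0$ is not bad, or if it satisfies (C2) itself.

It remains to treat $0\le v'<v+\sqrt\Delta$. For small $\Delta$ these sources have $w>0$ and lie below $z_*+\eta$. Put
$$A(v')=f(v')-\frac{(v-av')^2}{b^2}=\Big(f(v')+\frac{v'^2}\beta\Big)-\frac{v^2}\beta-\frac{(v'-av)^2}{b^2}.\tag{18}$$
We have $B\ge A$ for $v'\le v$, and $B\le A$ whenever $w\le\kappa$.

*Step 3. The case $v\le5\sqrt\eta$.* If $\eta$ is small, the remaining sources have $v'<v_*$ and $w\le2v/b^2<L_{\min}<\kappa$. The expression in parentheses in (18) is $S$-Lipschitz. Hence $A$ increases strictly to the left of $av-b^2S/2$ and decreases strictly to the right of $av+b^2S/2$.

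Let $v''$ maximize $A$ on $[0,v]$. By (17) it is not bad. If $\sqrt\Delta<c\varepsilon$, it has larger weight than every remaining bad source. It is also a point of increase. This is known if $v''=0$. If $v''>0$ and the profile were constant just to its left, we would have $A'=-2(k+v')+aw<0$ there, contrary to maximality. So (C2) holds.

*Step 4. The case $v>5\sqrt\eta$.* For small $\eta$ we have $av<v-\eta$. Since $S(z_*)=0$, the profile equals $g_L$ at all offsets in $[0,v-\eta]$. The source $av$ is not bad. If $av\le v_*$, it is a point of increase and $A(av)=-v^2/\beta$.

In (b), a remaining bad source has $0\le v'<av<v_*$. Using (18) with $v$ replaced by an intermediate offset $u$, we get
$$B(\xi)\le\max_{0\le u\le v}\Big\{(aL+u+\lambda)^2-(z+\lambda)^2-\frac{u^2}\beta-\frac{(v'-au)^2}{b^2}\Big\}.$$
The sum of the first three terms increases strictly on $[0,v]$, because it is concave and $\kappa>2v/\beta$. The last term is negative at $u=v$. Hence $B(\xi)<-v^2/\beta$, and (C2) holds.

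In (a), the remaining bad sources have $B\le A$. If $v'\ge v-\eta$, then
$$A(v')\le f(v)+6\eta-(\alpha v/2)^2/b^2<f(v),$$
which gives (C1). Suppose instead that $v'<v-\eta$. If $av\le v_*$, then $A$ is strictly concave on $[0,v-\eta]$ with its maximum at $av$, and (C2) holds.

Finally suppose that $v'<v-\eta$ and $av>v_*$. Put $k'=k+v$ and $\zeta=v-av'$. By (17), $\zeta<b^2k'$. Since the profile is nondecreasing,
$$A(v')-f(v)\le2k'(v-v')-\frac{\zeta^2}{b^2}=\frac{2k'(\zeta-\alpha v)}a-\frac{\zeta^2}{b^2}.$$
The right side increases for $\zeta\le b^2k'$. It is therefore at most
$$\frac{\alpha k'}a\big\{(2+a\alpha)\beta k'-2v\big\}.$$
The inequality $av>v_*$ says that $\beta k'<(1-\alpha\gamma)v$. Since $(2+a\alpha)(1-\alpha\gamma)<2$, the last display is negative. So (C1) holds. □

THEOREM 2. *At every time, $L_t=L_*:=\sqrt\gamma/(1+a)$, and $G_t=g_{L_*}$ on $[aL_*,\infty)$.*

PROOF. Suppose that $0\le z_*\le1$ and $S(z_*)=0$. Put $z=z_*+\eta$, and consider a $z$-window on which the level is not constant. By Lemma 8, $z>aL^+$. By Corollary 2, $G_r(z)$ is constant on the window. Since $G_r(aL_r)=g_{L_r}(aL_r)$, we have
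$$|G_r(z)-g_{L_r}(z)|\le\eta S(z).$$
The derivative of $g_L(z)$ with respect to $L$ is at least $2L_{\min}$ on $[L^-,L^+]$. Hence $\delta(z)\le\eta S(z)/L_{\min}$, and Lemma 11 gives
$$S(z)\le(a+C\eta/L_{\min})\,S(z).$$
For a sufficiently small fixed $\eta$ this forces $S(z)=0$.

Starting from $S(0)=0$, we reach $S(1)=0$ in finitely many steps. Thus $G_t=g_{L_t}$ on $[aL_t,1]$. Now $aL_t+v_*\le\frac12+\frac14<1$, so Lemma 6 gives $1=G_t(1)=(1+a)^2L_t^2/\gamma$. □

**7. The cells in equilibrium.** We return to the original process. Define
$$g(u)=\begin{cases}u-\dfrac{(\sqrt u-\sqrt\gamma)^2}{1-\gamma},&\gamma\le u\le1/\gamma,\\[2mm]1,&u\ge1/\gamma.\end{cases}$$
This function is continuous, and it increases strictly from $\gamma$ to 1 on $[\gamma,1/\gamma]$.

THEOREM 3. *Fix $0<\alpha<1$, and put $\gamma=1-\alpha^2/5$. Consider the equilibrium of the self-organizing cluster process with $l$ particles and uniform random points in a cube of dimension $\nu$. For $\varepsilon>0$ and $u>\gamma$, let $P_{l,\nu}$ be the probability that both of the following hold.*

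(i) *The cells with $l^{-\gamma-\varepsilon}\le p_i\le l^{-\gamma+\varepsilon}$ have total relative volume at least $1-\varepsilon$.*

(ii) *The number of cells with $p_i\ge l^{-u}$ lies between $l^{g(u)-\varepsilon}$ and $l^{g(u)+\varepsilon}$.*

*Then*
$$\lim_{l\to\infty}\ \liminf_{\nu\to\infty}P_{l,\nu}=1.$$

PROOF. First consider the reduced chain on the interval $J=[-l,0]$. By Theorem 2 and Corollary 1, all but a vanishing proportion of its steps are regular. At a regular time a particle of height $y$ has hitting probability $l^{-(y+L_*)_+^2+o(1)}$. The number in (ii) therefore has exponent $g_{L_*}(\sqrt u-L_*)=g(u)$.

Fix $\eta>0$. By Lemma 10, the total hitting probability of the particles above $aL_*+\eta$ tends to zero. The number of particles below $aL_*-\eta$ has exponent less than 1. By Lemma 4 with $\lambda=L_*$ and by (5), their total hitting probability tends to zero on average over $J$. Since $(aL_*+L_*)^2=\gamma$, statement (i) also holds at all but a vanishing proportion of the steps.

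The ultrafilter was arbitrary. So the proportion of steps of $J$ at which (i) and (ii) hold tends to 1 almost surely, in the ordinary sense. Take expectations and use stationarity. The probability of (i) and (ii) under $\pi_l$ then tends to 1, for any choice of the measures $\pi_l$ in Theorem 1.

For each $l$, choose $\pi_l$ along a sequence of dimensions that realizes the lower limit of $P_{l,\nu}$. Apply the preceding conclusion with a smaller $\varepsilon$ and with values on either side of $u$. Weak convergence and the continuity of $g$ complete the proof. □

COROLLARY 3. *Under the assumptions of Theorem 3, let $\nu\to\infty$ and then $l\to\infty$. In probability, the least number of cells that cover any fixed fraction in $(0,1)$ of the cube is $l^{\gamma+o(1)}$. For each $\varepsilon>0$, the proportion of cells with relative volume above $l^{-1/\gamma+\varepsilon}$ tends to zero in probability.*

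PROOF. The first assertion follows from (i). The second follows from (ii), because $g(u)<1$ for $u<1/\gamma$. □
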